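# The Cascading Effect of Weakly Enforced AI Safety Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laufer, Kleinberg and Heidari showed that strictly enforced safety floors on both firms in an AI development chain can leave both better off. We ask how much enforcement this *mutualism* requires. We keep their quadratic costs, linear revenue sharing and complete information, allow $n$ firms, and replace strict enforcement with a finite fine on the last firm alone. Under the cost condition of their backfiring theorem, every sufficiently small fine supports a standard that raises safety and benefits every firm. With two firms, no strict floor on the last firm alone benefits both. We then study long chains with comparable costs, taking safety to be the only attribute. A suitable standard, backed by a fine as small as $2^{-n}$, benefits every firm and asymptotically attains one half of first-best safety. With suitable revenue shares it instead attains a fraction $1/\tau^2\approx0.695$ of first-best surplus, where $\tau\tanh\tau=1$. Both constants are optimal over all revenue shares and all schemes that fine each firm less than its stand-alone profit. In the same chains, the unregulated market attains a fraction $O(1/n)$, and any mutualistic strict floor on the last firm attains $O(1/\sqrt n)$.

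## 1 Introduction

An AI product may pass through a pre-trainer, a fine-tuner and several integrators before a deployer sells it. Each firm pays for its own safety work and keeps only part of the resulting revenue, so each does too little. Laufer, Kleinberg and Heidari [8] study the two-firm version of this problem. A low floor on the downstream firm can *backfire*, because the upstream firm leaves the work to its successor. Floors on both firms can be *mutualistic*, because they commit each to doing more.

In that analysis, a weak regulation is one with a low threshold, and no firm can violate a threshold and stay in the market. Regulation can also be weak in a second sense. The threshold may be high while the penalty for missing it is trivial, and the regulator may be able to reach only the firm that sells the product. How large must the penalty be, and who must face it, for regulation to work as a commitment device?

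**Modeling limited enforcement.** We let $n$ firms invest in sequence, with the costs and revenue of [8]. The regulator announces a standard $\theta$ and a fine $K$. The last firm pays $K$ if the product misses the standard, and nobody else is regulated. We call the fine a *token* if it is less than the profit that the last firm earns from its own investment alone.

**First insight: A token fine on one firm can commit all of them.** A firm that invests $u$ more than it would like loses an amount of order $u^2$. The last firm will therefore close a safety gap of order $K^{1/2}$ to avoid the fine. Faced with a larger gap, it pays the fine and does nothing extra. That would cost its predecessor revenue of order $K^{1/2}$, so the predecessor will close a further gap of order $K^{1/4}$ to prevent it. The square root is taken again at each step up the chain.

We solve the game exactly when costs are separable (Proposition 4.1). For all the two-attribute costs covered by the backfiring theorem of [8], every small enough fine supports mutualism (Theorem 5.1). The mutualism theorem of [8] uses strict floors on both firms and a stronger cost condition.

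**Second insight: In long chains the effect does not vanish with the fine.** Take safety to be the only attribute, let costs be comparable across firms, and let shares be inversely proportional to cost coefficients. Under a suitable standard, each firm invests asymptotically as though it owned the revenue shares of all the firms after it. The chain reaches one half of first-best safety and two thirds of first-best surplus. Other shares raise the surplus to $0.6948\ldots$ of the first best (Theorem 5.2). No system of token fines beats $1/2$ or $0.6948\ldots$ in the limit, even if it observes and fines every firm (Theorem 5.3).

**Third insight: Strict enforcement breaks the cascade.** The cascade works because the last firm can credibly give up and pay. Under a strict floor, it covers any shortfall that does not drive it out of the market. In the one-attribute game, a strict floor on the last firm can be mutualistic only if there are at least four firms and final safety is strictly above the floor. It then multiplies safety by at most $(1+\sqrt{n-1})/2$, which is tight up to an additive constant (Theorem 5.4). With equal costs and shares, a token fine can multiply safety by about $n/2$.

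## 2 Related work

**Regulation of AI development chains.** The model and the notions of backfiring and mutualism come from [8], which builds on the fine-tuning games of [7]. Tsoy [12] adds downstream competition and bargaining over access fees, and assumes that safety standards are perfectly enforced. Qian, Mehra and Liu [10] study competition policy and compute subsidies. Our subject is the size of the penalty.

**Small incentives with large effects.** Akerlof and Yellen [2] observed that second-order private losses can have first-order social effects. The closest precedent for our mechanism is Conlon [3], who showed that in finitely repeated smooth games, $\varepsilon$-equilibria with tiny $\varepsilon$ sustain full cooperation until almost the last period. Klumpp [6] obtains large contributions in a finitely repeated public-good game from small non-material payoffs or satisficing. The idea of amplifying a small final incentive backward in time belongs to this literature.

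Our firms optimize exactly and move only once. They use no trigger strategies, and equilibrium is unique once ties are broken. Full cooperation is then out of reach, and we determine how much of it can be achieved.

**Sequential contributions and teams.** Varian [13] shows how early contributors to a public good free-ride on later ones. Admati and Perry [1] and Marx and Matthews [9] study dynamic contributions to projects whose payoff jumps at completion. Holmström [5] uses group penalties to restore efficiency in teams. Strausz [11], Winter [14] and Gudmundsson et al. [4] design reward rules for agents who act in sequence. We keep revenue sharing linear and allow the regulator only negligible transfers.

## 3 A Model of Limited Enforcement

**Players and technology.** Firms $1,\dots,n$, with $n\ge2$, move in order and observe all earlier moves. Firm $i$ adds a vector $g_i\ge0$ of performance and safety, at cost $g_i^TC_ig_i$. We write $x_i$ for its safety increment and $\beta=\sum_ix_i$ for final safety. For $n=2$, the firms are the generalist and the domain specialist of [8].

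**Economic interests.** Revenue is $r^T\sum_ig_i$, where $r=(r_\alpha,r_\beta)>0$. Firm $i$ receives a share $\delta_i>0$, and the shares sum to one. We assume throughout that each $C_i$ is positive definite and that $C_i^{-1}r>0$. This is the hypothesis of the backfiring theorem in [8], and it says that unregulated firms invest in both attributes.

The game is *separable* if every $C_i$ is diagonal. In the *one-attribute game*, performance is dropped. In both cases $c_i$ denotes the coefficient of $x_i^2$ in the cost.

**Regulation.** Under $(\theta,K)$, firm $n$ pays $K$ if $\beta<\theta$. Under a *strict floor* $\theta>0$, it must deliver $\beta\ge\theta$ or abstain.

**Gameplay.** Any firm may abstain, in which case all firms get $0$. Everything is common knowledge, and we use pure subgame perfect equilibrium. A firm that is indifferent prefers production to abstention, and then prefers the largest safety increment.

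Without regulation, firm $i$ chooses $g_i^A=\frac{\delta_i}{2}C_i^{-1}r$. Let $a_i$ be the safety coordinate of $g_i^A$, let $\beta^A=\sum_ia_i$, and let $U_i^A$ be the firm's unregulated utility. A regulation is **mutualistic** if $U_i>U_i^A$ for every $i$.

The *stand-alone profit* of firm $i$ is $\pi_i=\frac{\delta_i^2}{4}r^TC_i^{-1}r$, which is what it earns from $g_i^A$ if nobody else invests. A fine is a **token** if $0<K<\pi_n$. Under a token fine nobody abstains in any subgame, since by backward induction $g_i^A$ always gives firm $i$ positive utility.

Write $d_i=g_i-g_i^A$. Since $2C_ig_i^A=\delta_ir$, utilities before fines satisfy
$$U_i-U_i^A=\delta_i\sum_{j\ne i}r^Td_j-d_i^TC_id_i.\tag{1}$$

## 4 Closed-Form Solutions

### 4.1 Equilibrium under a token fine

In a separable or one-attribute game, $a_i=\delta_ir_\beta/(2c_i)$. Define
$$L_{n+1}=0,\qquad L_n=\sqrt{K/c_n},\qquad L_i=L_{i+1}+\sqrt{2a_iL_{i+1}}\quad(i<n).\tag{2}$$
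The number $L_i$ will be the largest gap that firms $i,\dots,n$ are willing to close together.

**Proposition 4.1.** *Consider a separable or one-attribute game with a token fine $K$ and a standard $\theta=\beta^A+\Delta$, where $\Delta>0$. The equilibrium is unique, and it has the following properties.*

1. *If $\Delta>L_1$, all firms invest as they would without regulation, and the fine is paid.*
2. *If $\Delta\le L_1$, then $\theta\le\beta\le\beta^A+L_1$, and no fine is paid.*
3. *At $\Delta=L_1$, and in the limit $\Delta\uparrow L_1$, firm $i$ invests $x_i=a_i+L_i-L_{i+1}$.*
4. *The regulation is mutualistic whenever*
$$\max\Big\{L_2,\;L_n+\frac{K}{\delta_nr_\beta}\Big\}<\Delta<L_1 .$$

The proof is in Appendix A. Upstream firms still want to free-ride when the standard is easy to meet. The main step is to show that these incentives never change how far the cascade reaches. By parts 1 and 2, a standard above $\beta^A$ never backfires in these games.

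### 4.2 The same standard under two kinds of enforcement

Take the running example of [8]: $n=2$, $C_1=C_2=I$, $r=(1,1)$ and equal shares. Let $K=0.01$. Then $L_2=0.1$ and $L_1\approx0.324$, so every standard between $0.62$ and $0.82$ is mutualistic. The table compares the two forms of enforcement at $\theta=0.75$. In every row, each firm adds $0.25$ to performance.

| Regulation | $x_1$ | $x_2$ | $\beta$ | $U_1$ | $U_2$ |
|---|---|---|---|---|---|
| None | 0.25 | 0.25 | 0.50 | 0.375 | 0.375 |
| Strict floor | 0 | 0.75 | 0.75 | 0.5625 | 0 |
| Fine of 0.01 | 0.40 | 0.35 | 0.75 | 0.4025 | 0.44 |

Under the strict floor, the generalist stops investing in safety and the specialist loses all its profit. Under the fine, the specialist will add at most $0.35$. The generalist supplies the rest, and both firms gain.

## 5 A General Characterization

### 5.1 Mutualism needs only an arbitrarily small fine.

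We first allow the costs of performance and safety to interact.

**Theorem 5.1.** *Fix a game as in Section 3. For every sufficiently small $K>0$, there is a nonempty open interval of standards $\theta$ for which $(\theta,K)$ is mutualistic and $\beta=\theta$. On this interval, $\theta-\beta^A$ is positive and of order $K^{1/2^n}$ as $K\to0$. If $n=2$, no strict floor on the last firm alone is mutualistic.*

The proof is in Appendix B.

### 5.2 Long chains recover a constant fraction of the first best.

The rest of the paper concerns the one-attribute game, and we write $r$ for $r_\beta$. Surplus is $S=r\beta-\sum_ic_ix_i^2$. It is maximized by the *first-best* investments $x_i^*=r/(2c_i)$, which give safety $\beta^*=\sum_ix_i^*$ and surplus $S^*=r\beta^*/2$. Let $p_i=x_i^*/\beta^*$.

By *long chains* we mean a sequence of games with $n\to\infty$, with $r$ fixed and all $c_i$ in a fixed compact subinterval of $(0,\infty)$. Then $p_i=\Theta(1/n)$. Without regulation $x_i=\delta_ix_i^*$, so $\beta/\beta^*$ and $S/S^*$ are $O(1/n)$ for any shares.

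Let $\tau=1.19967\ldots$ be the positive solution of $\tau\tanh\tau=1$.

**Theorem 5.2.** *Consider long chains and fines $K_n=o(n^{-2})$ with $\log\log(1/K_n)=o(n)$.*

1. *Let $\delta_i=p_i$. There are standards $\theta_n$, mutualistic for all large $n$, under which*
$$\frac{x_i}{x_i^*}=\sum_{j>i}\delta_j+o(1)\ \text{ uniformly in } i,\qquad\frac{\beta}{\beta^*}\to\frac12,\qquad\frac{S}{S^*}\to\frac23 .$$
2. *There are shares, and standards that are mutualistic for all large $n$, under which $S/S^*\to1/\tau^2=0.6948\ldots$*

*In both cases the fine is a token for large $n$ and is never paid.*

The proof is in Appendix C. The hypothesis allows $K_n=2^{-n}$, and even $K_n=2^{-2^{\sqrt n}}$. The last $O(\log\log(1/K_n))$ firms amplify the fine to the scale of one firm's unregulated investment. Beyond that point each firm adds about $\sqrt{a_i/2}$ to $\sqrt{L_i}$. The standard can therefore exceed unregulated safety $\sum_ia_i$ by about $\frac12\big(\sum_i\sqrt{a_i}\big)^2$.

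### 5.3 No token scheme does better in the limit.

A *token scheme* charges every firm $i$ a fine $P_i(x_1,\dots,x_n)\in[0,\pi_i)$, which may depend on the whole history in any way.

**Theorem 5.3.** *In long chains, for any shares, any token scheme and any pure subgame perfect equilibrium, with any tie-breaking,*
$$\frac{\beta}{\beta^*}\le\frac12+o(1),\qquad\frac{S}{S^*}\le\frac1{\tau^2}+o(1).$$
*The error terms do not depend on the shares, the scheme or the equilibrium.*

The proof is in Appendix D. A firm can be disciplined only by withholding revenue that has not yet been created, and it holds only a share of that revenue. Summing this constraint over the firms gives both constants. One threshold on the final product is thus asymptotically as effective as monitoring the entire chain.

### 5.4 Mutualistic strict floors achieve much less.

**Theorem 5.4.** *In a one-attribute game, suppose that a strict floor $\theta$ on the last firm alone is mutualistic. Then $n\ge4$, $\beta>\theta$, and*
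$$\beta\le\frac{1+\sqrt{n-1}}2\,\beta^A .$$
*Conversely, for every $n\ge4$ there is a one-attribute game with a mutualistic strict floor on the last firm under which*
$$\beta\ge\Big(\frac{1+\sqrt{n-2}}2-\frac1{32}\Big)\beta^A .$$

The proof is in Appendix E. In long chains, it follows that such floors attain an $O(n^{-1/2})$ fraction of first-best safety. The same holds for surplus, because $S/S^*\le2\beta/\beta^*$.

The examples connect the two effects found in [8]. If too little safety arrives, firm $n-1$ stops investing and the product drops to the floor. This is the free-riding that causes backfiring, and the earlier firms invest more to avoid triggering it. For $n=4$, the floor in our example is even *below* the unregulated safety level.

## 6 Conclusion

In the model of [8], mutualism requires neither a large penalty nor jurisdiction over upstream firms. It is enough that the last firm will make a small extra effort and will refuse to make a larger one. In long one-attribute chains, we have found the exact asymptotic value of this device and shown that no token scheme improves on it.

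These results rely on complete information and exact measurement of safety. The best standards lie just below the level at which the cascade collapses, so the regulator must know the costs well. We do not know how much of the gain survives private costs or noisy audits.

## A Game Solving

Under a token fine, inherited performance only adds a constant to each later firm's utility. By backward induction, a firm's choice depends only on inherited safety. In a separable game, performance increments therefore stay at their unregulated values. Up to a positive factor and a constant, a firm $i<n$ that moves safety from $s$ to $y$ receives final safety minus $(y-s)^2/(2a_i)$.

**Lemma A.1.** *Let $T$ be $\mathbb R$ or a half-line $[t,\infty)$. Let $F:T\to\mathbb R$ be nondecreasing, right-continuous and of at most linear growth, and let $a>0$. The problem*
$$\max\{F(y)-(y-s)^2/(2a):\ y\in T,\ y\ge s\}$$
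*has a largest maximizer $y(s)$. The optimal value, $y(s)$ and $F(y(s))$ are nondecreasing and right-continuous in $s$.*

*Proof.* The objective is upper semicontinuous and tends to $-\infty$ as $y\to\infty$, so $y(s)$ exists. The value is nondecreasing because the same increment can be used at a higher state.

Suppose $s<s'$ and $y(s)>y(s')$. Each choice is then feasible at the other state. Adding the two optimality inequalities gives $(y(s)-y(s'))(s-s')\ge0$, a contradiction.

If $s_k\downarrow s$, then $y(s_k)\downarrow\bar y\ge y(s)$. The values at $s_k$ are at least the value at $s$, and they converge to $F(\bar y)-(\bar y-s)^2/(2a)$. So $\bar y$ is a maximizer at $s$, and $\bar y=y(s)$. The claims follow. ∎

Define the *projected safety* before firm $i$ as $z_i=\sum_{j<i}x_j+\sum_{j\ge i}a_j$. Then $z_1=\beta^A$, and firm $i$ moves the projection by $u=x_i-a_i$. Let $F_i(z)$ be final safety when firm $i$ faces projection $z$, extended by the same optimization problems to all real $z$. Put $h_i(z)=F_i(z)-z$. By (1), for $i<n$,
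$$\frac{U_i-U_i^A}{\delta_ir_\beta}=z_i-\beta^A+h_{i+1}(z_i+u)-\frac{u^2}{2a_i}.\tag{3}$$

**Lemma A.2.** *For every $i\le n$, $F_i$ is nondecreasing and right-continuous, and the following hold.*

- *(a) If $z\notin[\theta-L_i,\theta+L_i)$, firms $i,\dots,n$ all choose $u=0$.*
- *(b) If $z=\theta-L_i$, each firm $j\ge i$ chooses $u=L_j-L_{j+1}$, so $F_i(z)=\theta$.*
- *(c) $h_i\le L_i$ everywhere.*

*Proof.* Firm $n$ closes a positive gap $\theta-z$ exactly when $c_n(\theta-z)^2\le K$. So $F_n=\theta$ on $[\theta-L_n,\theta]$, and $F_n(z)=z$ elsewhere. This proves the case $i=n$.

Assume the claims for $i+1$. Write $L=L_{i+1}$ and $\ell=\sqrt{2a_iL}$, so that $L_i=L+\ell$. Lemma A.1 gives monotonicity and right-continuity. Firm $i$ maximizes
$$\varphi(u)=h_{i+1}(z+u)-u^2/(2a_i).$$
We have $\varphi(u)<0$ if $|u|>\ell$, by (c). We also have $\varphi(u)<0$ if $u\ne0$ and $z+u\notin[\theta-L,\theta+L)$, by (a).

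(a) If $z\notin[\theta-L_i,\theta+L_i)$, these two cases cover every $u\ne0$, while $\varphi(0)=0$.

(b) If $z=\theta-L_i$, they cover every $u\notin\{0,\ell\}$, and $\varphi(0)=\varphi(\ell)=0$. The firm chooses $\ell$ and passes on $\theta-L$.

(c) If $z\le\theta$, then $h_{i+1}(z)\ge0$ by (a), (b) and monotonicity. So $\varphi(0)\ge0$, and the chosen $u$ is at most $\ell$. Hence $h_i(z)=u+h_{i+1}(z+u)\le L_i$. If $\theta<z<\theta+L_i$, then $F_i(z)\le F_i(\theta+L_i)=\theta+L_i$, so again $h_i(z)\le L_i$. For larger $z$, $h_i(z)=0$. ∎

*Proof of Proposition 4.1.* Backward induction has determined every move. Parts 1 and 2, and the case $\Delta=L_1$ of part 3, are Lemma A.2 at $z=\beta^A$. Lowering $\theta$ is equivalent to raising $z_1$. Each move is a nondecreasing, right-continuous function of the projection, and so are compositions of moves. This gives the limit in part 3.

For part 4, firm 1 can choose $u=\Delta-L_2\in(0,\sqrt{2a_1L_2})$, which makes (3) equal to $L_2-u^2/(2a_1)>0$.

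Since $\beta\ge\theta$, Lemma A.2(a) shows that $z_i\ge\theta-L_i$ along the equilibrium path. For $1<i<n$, this gives $z_i\ge\theta-L_2>\beta^A$. Choosing $u=0$ then makes (3) equal to $F_{i+1}(z_i)-\beta^A$, which is at least $\min\{z_i,\theta\}-\beta^A>0$.

Finally, by choosing $u=0$, firm $n$ gains at least $\delta_nr_\beta(\Delta-L_n)-K>0$. ∎

## B Proving the Mutualism Result

Put
$$v_i=(-c_{i,\alpha\beta}/c_{i,\alpha\alpha},\,1),\qquad\kappa_i=v_i^TC_iv_i>0,\qquad\rho_i=r^Tv_i .$$
The assumption $C_i^{-1}r>0$ gives $\rho_i>0$. Among vectors $d$ with safety coordinate $u$, the loss $d^TC_id$ is uniquely minimized at $d=uv_i$, where it equals $\kappa_iu^2$. This choice is feasible for small $|u|$, since $g_i^A>0$.

In this appendix, define
$$\ell_n=\sqrt{K/\kappa_n},\qquad Q_i=\sum_{j\ge i}\rho_j\ell_j,\qquad\ell_i=\sqrt{\delta_iQ_{i+1}/\kappa_i}\ \ (i<n),\qquad L_i=\sum_{j\ge i}\ell_j .$$
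As $K\to0$, $\ell_i=\Theta(K^{1/2^{n-i+1}})$. Take $K$ small enough that it is a token, that $uv_i$ is feasible for $|u|\le\ell_i$, and that for all $i<n$,
$$2\ell_{i+1}<\ell_i,\qquad4\kappa_i\ell_i<\delta_i\rho_{i+1}.\tag{4}$$
Let $w=\theta-z$ be the gap that a firm faces, with $z$ the projected safety of Appendix A. Put $I_n=[0,L_n]$, and $I_i=(L_{i+1}-\ell_i,\,L_{i+1}+\ell_i]$ for $i<n$.

**Lemma B.1.** *If firm $i$ faces $w\in I_i$, it chooses $d_i=(w-L_{i+1})v_i$, and each later firm $j$ chooses $\ell_jv_j$. Otherwise firms $i,\dots,n$ all choose $d=0$.*

*Proof.* For $i=n$, compare $\kappa_nw^2$ with $K$. Now assume the claim for $i+1$. If firm $i$ leaves a gap $w'$, the extra revenue that later firms generate is
$$q(w')=\begin{cases}Q_{i+1}-\rho_{i+1}(L_{i+1}-w')&w'\in I_{i+1},\\0&\text{otherwise.}\end{cases}$$
Ignore feasibility for the moment. By (1), firm $i$ maximizes $\delta_iq(w')-\kappa_i(w-w')^2$. Outside $I_{i+1}$ this is at most $0$, with equality only if $w'=w$.

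Suppose $|w-L_{i+1}|\le\ell_i$. On $I_{i+1}$ we have $|w-w'|<2\ell_i$, so by (4) the objective is strictly increasing in $w'$ there. Its maximum on $I_{i+1}$ is at $w'=L_{i+1}$ and equals
$$\kappa_i\big(\ell_i^2-(w-L_{i+1})^2\big).$$
This is positive in the interior of $I_i$. At the two endpoints it ties with $w'=w$, and the tie-breaking rule gives the stated choices.

Suppose instead $|w-L_{i+1}|>\ell_i$. Then $w$ is further from every point of $I_{i+1}$ than the nearer endpoint of $I_i$ is. So every $w'\in I_{i+1}$ has negative value, and the firm chooses $d_i=0$.

In all cases the safety deviation has size at most $\ell_i$, so the choice is feasible. ∎

*Proof of Theorem 5.1.* Let $\Delta=\theta-\beta^A$ lie in $(L_2+\ell_1/2,\,L_1)$. By Lemma B.1, $\beta=\theta$, and firm 1 gains $\kappa_1(\ell_1^2-(\Delta-L_2)^2)>0$. By (1), each firm $i\ge2$ gains at least $\delta_i\rho_1\ell_1/2-\kappa_i\ell_i^2$. This is positive for small $K$. Also $\Delta=\Theta(\ell_1)=\Theta(K^{1/2^n})$.

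Now let $n=2$, and suppose that a strict floor is mutualistic. Firm 2 has positive utility, so it still participates after any small change in $d_1$. Facing a gap $w\le0$, it chooses $d_2=0$. Facing $w>0$, it closes the gap exactly, and
$$r^Td_2=\max\{\rho_2w,\ r_\beta w-r_\alpha y_2^A\},$$
where $y_2^A$ is the performance coordinate of $g_2^A$. Thus $r^Td_2$ is nondecreasing in $w$.

Let $u$ be the safety coordinate of $d_1$. If $u>0$, shrinking $d_1$ slightly would reduce firm 1's loss and widen the gap, which is profitable. So $-a_1\le u\le0$.

The choice $uv_1$ is then feasible, because $g_1^A+uv_1$ lies on the segment from $g_1^A$ to $(\delta_1r_\alpha/(2c_{1,\alpha\alpha}),0)$. Local optimality in performance forces $d_1=uv_1$. Hence $r^Td_1=\rho_1u\le0$, and (1) gives $U_2\le U_2^A$, a contradiction. ∎

## C Proving the Long-Chain Result

With $\xi_i=x_i/\beta^*$, we have
$$\frac\beta{\beta^*}=\sum_i\xi_i,\qquad\frac S{S^*}=\sum_i\Big(2\xi_i-\frac{\xi_i^2}{p_i}\Big).\tag{5}$$

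**Lemma C.1.** *Under the hypotheses of Theorem 5.2, suppose $\delta_i=\Theta(1/n)$ uniformly in $i$. Then the numbers in (2) satisfy, uniformly in $i$,*
$$\sqrt{L_i/\beta^*}=\sum_{j\ge i}\sqrt{\delta_jp_j/2}+o(1).$$

*Proof.* Put $b_i=\sqrt{L_i}$, $e_i=\sqrt{a_i/2}$ and $e=\min_ie_i$. All the $e_i$ are $\Theta(n^{-1/2})$. Since $\pi_n=\Theta(n^{-2})$, the fine is a token for large $n$, and then $b_n<\sqrt{a_n}=O(e)$.

The recursion reads $b_i^2=(b_{i+1}+e_i)^2-e_i^2$. Therefore
$$0\le b_{i+1}+e_i-b_i\le\frac{e_i^2}{b_{i+1}+e_i}.\tag{6}$$
Also $b_i\ge\sqrt{2eb_{i+1}}$, so $\log(2e/b_i)\le\frac12\log(2e/b_{i+1})$. After $m=O(\log\log(1/K_n))=o(n)$ steps we thus have $b_i\ge e$. From then on, each step increases $b_i$ by at least $(\sqrt3-1)e$.

The errors in (6) therefore sum to $O((m+\log n)e)=o(\sqrt n)$. Divide by $\sqrt{\beta^*}=\Theta(\sqrt n)$ and use $a_j=\delta_jp_j\beta^*$. ∎

The constant $\tau$ enters through the next lemma. Put
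$$\mu=\frac{\sinh^2\tau}{\cosh^4\tau},\qquad H(X)=\sqrt{1+\mu/X},\qquad\Psi(X)=\int_0^XH,\qquad\bar X=\mu\sinh^2\tau .$$

**Lemma C.2.** *We have $\Psi(\bar X)=1/\tau$. The function $2X+2\mu-\Psi(X)^2$ on $X\ge0$ is maximized at $\bar X$, where it equals $1/\tau^2$.*

*Proof.* Substitute $X=\mu\sinh^2\sigma$. Then $H=\coth\sigma$ and $\Psi=\mu(\sigma+\sinh\sigma\cosh\sigma)$. Since $\tau=\coth\tau$,
$$\Psi(\bar X)=\mu\cosh^3\tau/\sinh\tau=\tanh\tau=1/\tau .$$
The derivative of the function is $2-2\Psi H$. The product $\Psi H=\mu(\sigma\coth\sigma+\cosh^2\sigma)$ is increasing in $\sigma$ and equals $1$ at $\sigma=\tau$. The maximum is therefore $2\mu\cosh^2\tau-\tanh^2\tau=\tanh^2\tau$. ∎

*Proof of Theorem 5.2.* Let $\omega\in C^1[0,1]$ satisfy $\omega(0)=0$, $\omega'>0$ and $2\int_0^1\omega'^2=1$. Put $t_i=\sum_{j>i}p_j$, and take $\delta_i$ proportional to $2p_i\,\omega'(t_i)^2$. The normalizing constant is a Riemann sum that tends to $1$. Lemma C.1 gives $\sqrt{L_{i+1}/\beta^*}=\omega(t_i)+o(1)$ uniformly.

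At $\Delta=L_1$, Proposition 4.1(3) gives, for $i<n$,
$$\frac{x_i}{x_i^*}=\delta_i+\sqrt{\frac{2\delta_i}{p_i}\cdot\frac{L_{i+1}}{\beta^*}}=2\omega(t_i)\omega'(t_i)+o(1).\tag{7}$$
The final expression is also valid for $i=n$, where $t_n=0$ and $x_n=O(1/n)$.

The interval in Proposition 4.1(4) is nonempty for large $n$, since $L_1\to\infty$ while $L_n+K_n/(\delta_nr)\to0$. Choose $\Delta$ in this interval and close enough to $L_1$ that (7) still holds, which part 3 of the proposition permits. The regulation is then mutualistic and no fine is paid. By (5),
$$\frac\beta{\beta^*}\to\omega(1)^2,\qquad\frac S{S^*}\to2\omega(1)^2-\int_0^14\omega^2\omega'^2 .$$

For part 1, take $\omega(t)=t/\sqrt2$. Then $\delta_i=p_i$ and $2\omega\omega'=t$, and the limits are $1/2$ and $2/3$.

For part 2, define $\omega\ge0$ by $\Psi(\omega(t)^2)=t/\tau$. Then $\omega(1)^2=\bar X$ and $\omega'=1/(2\tau\sqrt{\omega^2+\mu})$. This choice is admissible, because
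$$2\int_0^1\omega'^2\,dt=\frac1\tau\int_0^{\sqrt{\bar X}}\frac{d\omega}{\sqrt{\omega^2+\mu}}=1 .$$
Since $4\omega^2\omega'^2=\tau^{-2}-4\mu\omega'^2$, the limiting surplus is $2\bar X+2\mu-\tau^{-2}$. By Lemma C.2 this equals $1/\tau^2$. ∎

## D Proving the Upper Bound

*Proof of Theorem 5.3.* As in Section 3, nobody abstains in any subgame. If firm $i$ deviates to $a_i$, later firms add nonnegative amounts and its fine is below $\pi_i$. It therefore gets at least $\delta_ir\sum_{j<i}x_j$. Its equilibrium utility is at most $\delta_ir\beta-c_ix_i^2$. Hence
$$c_ix_i^2\le\delta_ir\sum_{j\ge i}x_j .$$
With $X_i=\sum_{j\ge i}\xi_j$, this reads $\xi_i^2\le2\delta_ip_iX_i$. All sums below run over the firms with $\xi_i>0$. Summing and applying Cauchy–Schwarz,
$$\Big(\sum_i\frac{\xi_i}{\sqrt{X_i}}\Big)^2\le\sum_i\frac{\xi_i^2}{p_iX_i}\le2 .\tag{8}$$
Since $X_i\le X_1$, this gives $X_1\le2$. So every $\xi_i$ is at most $\eta:=2\sqrt{\max_jp_j}$, which tends to $0$.

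Let $f$ be positive, decreasing and integrable near $0$. On $[X_{i+1},X_i]$ we have $f(X_i)\ge f(X+\eta)$, so
$$\sum_i\xi_if(X_i)\ge\int_0^{X_1}f-\int_0^\eta f .\tag{9}$$
With $f(X)=X^{-1/2}$, (8) and (9) give $\sqrt{X_1}\le1/\sqrt2+\sqrt\eta$. This is the bound on safety.

For surplus, use in turn (5) with (8), then Cauchy–Schwarz, then (9) with $f=H$:
$$\begin{aligned}\frac S{S^*}&\le2X_1+2\mu-\sum_i\frac{\xi_i^2}{p_i}\Big(1+\frac\mu{X_i}\Big)\\&\le2X_1+2\mu-\Big(\sum_i\xi_iH(X_i)\Big)^2\\&\le2X_1+2\mu-\Psi(X_1)^2+2\Psi(2)\Psi(\eta).\end{aligned}$$
By Lemma C.2, this is at most $1/\tau^2+2\Psi(2)\Psi(\eta)$. ∎

## E Proving the Strict-Floor Result

Divide firm $i$'s utility by $\delta_ir$. It becomes $\beta-x_i^2/(2a_i)$, with unregulated value $\beta^A-a_i/2$. In this appendix the state $s\ge0$ is actual inherited safety, and $s_i$ is its equilibrium value before firm $i$.

Let $T_i$ be the set of states from which none of the firms $i,\dots,n$ abstains. For $s\in T_i$, let $F_i(s)\ge\theta$ be final safety. Set $T_{n+1}=[\theta,\infty)$ and $F_{n+1}(s)=s$. By Lemma A.1 and induction, $T_i$ is a half-line $[\underline s_i,\infty)$, and $F_i$ is nondecreasing and right-continuous. The growth bound needed at each step comes from Lemma E.1 for the preceding step.

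Firm $i$ would pay for an increment of $\sqrt{2a_i\theta}$ to secure production. So $\underline s_i\le\max\{0,\ \underline s_{i+1}-\sqrt{2a_i\theta}\}$, and therefore
$$\underline s_i>0\ \Longrightarrow\ \underline s_i\le\theta-\sum_{j\ge i}\sqrt{2a_j\theta}.\tag{10}$$
Put $B_i=\sum_{j\ge i}a_j$ and $M_i=(B_i-a_n)/2$.

**Lemma E.1.** *If $s+B_i\ge\theta+M_i$, each firm $j\ge i$ invests $a_j$. Consequently $F_i(s)\le\max\{s+B_i,\ \theta+M_i\}$ on $T_i$.*

*Proof.* The second claim follows from the first by monotonicity, and the first is clear for $i=n$.

For $i<n$, investing $a_i$ yields $s+B_i-a_i/2\ge\theta+M_{i+1}$. It is the unique best choice among increments $x$ with $s+x+B_{i+1}\ge\theta+M_{i+1}$. Every other increment is smaller and yields at most $\theta+M_{i+1}$. ∎

**Lemma E.2.** *Suppose $\beta>\max\{\theta,\beta^A\}$ in equilibrium. Let $k$ be the last firm with $x_k\ne a_k$, and let $B=B_{k+1}$. Then $k\le n-2$. Every firm $i\le k$ has utility at least $\theta$, and $x_i\le\sqrt{a_iB}$.*

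*Proof.* Put $J=\beta-\theta>0$. The floor is slack, so $x_n=a_n$ and $k<n$. We have $\beta=s_{k+1}+B$. If $J>M_{k+1}$, then by Lemma E.1 later firms do not react to small changes in $x_k$, and optimality forces $x_k=a_k$. So
$$0<J\le M_{k+1}\le B/2 .$$
This gives $k\le n-2$, because $M_n=0$. It also gives $\theta>\beta^A/2\ge J$.

Suppose a firm $i\le k$ has $s_i\ge\underline s_{i+1}$. It can invest nothing and get at least $\theta$, so $x_i^2\le2a_iJ\le a_iB$. It remains to show that every $i\le k$ is of this kind.

If not, let $m\le k$ be the last firm with $s_m<\underline s_{m+1}$. It could move to $\underline s_{m+1}$ and obtain final safety at least $\theta$. Hence
$$(s_{m+1}-\underline s_{m+1})^2\le x_m^2-(\underline s_{m+1}-s_m)^2\le2a_mJ .$$
On the other hand, $s_{m+1}=\theta+J-B-\sum_{m<j\le k}x_j$, and each $x_j$ in this sum is at most $\sqrt{2a_jJ}\le\sqrt{2a_j\theta}$. By (10),
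$$s_{m+1}-\underline s_{m+1}\ge J-B+\sum_{j>k}\sqrt{2a_j\theta}\ge J-B+\sqrt{2B\theta}.$$
Thus $\sqrt{2B\theta}\le(B-J)+\sqrt{2a_mJ}$. Squaring and using $J\le B/2$,
$$2B\theta\le2(B-J)^2+4a_mJ\le2B(B-J)+2a_mB .$$
So $\beta=\theta+J\le B+a_m\le\beta^A$, a contradiction. ∎

*Proof of Theorem 5.4.* Suppose the floor is mutualistic. Firm $n$ always invests at least $a_n$, so it can gain only if $\beta>\beta^A$.

Suppose $\beta=\theta$, and suppose some firm $i<n$ has $x_i>0$. If that firm cuts $x_i$ slightly, firm $i+1$ can still reach its former state with positive utility. Production continues and final safety is at least $\theta$, so the cut is profitable. Hence $x_i=0$ for all $i<n$. Firm $n$ then gets $\theta-\theta^2/(2a_n)\le a_n/2<\beta^A-a_n/2$, which contradicts mutualism.

So $\beta>\theta$, and Lemma E.2 applies. By (1), firm 1 gains only if some later firm deviates from its unregulated investment. Thus $2\le k\le n-2$, and $n\ge4$. By Cauchy–Schwarz,
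$$\beta\le B+\sqrt{kB(\beta^A-B)} .$$
Writing $B=\beta^A(1+\cos\phi)/2$ with $\phi\in[0,\pi]$, the right side is
$$\frac{\beta^A}2\big(1+\cos\phi+\sqrt k\sin\phi\big)\le\frac{1+\sqrt{k+1}}2\,\beta^A\le\frac{1+\sqrt{n-1}}2\,\beta^A .$$

For the converse, put $N=n-2\ge2$ and $\varepsilon=1/(8\sqrt N)$. Choose costs and the floor so that
$$a_1=\dots=a_N=1/N,\qquad a_{n-1}=1,\qquad a_n=\varepsilon,\qquad\theta=\sqrt N+\tfrac12+\varepsilon .$$
Then $\beta^A=2+\varepsilon$. Since $2\varepsilon\theta\ge(\frac12+\varepsilon)^2$, (10) gives $\underline s_n\le\sqrt N$.

We first show that final safety never lies in $(\theta,\theta+\frac12)$. If firm $n-1$ inherits $s\ge\sqrt N$, Lemma E.1 gives final safety at least $\theta+\frac12$. Suppose it inherits $s=\sqrt N-\zeta$ with $\zeta>0$. An outcome above $\theta$ requires $x_{n-1}=1$, by local optimality. That outcome is $\theta+\frac12-\zeta$, so $\zeta<\frac12$, and the firm gets $\theta-\zeta$. But moving to $\sqrt N$ would give it at least $\theta-\zeta^2/2$, which is more.

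Next we show by backward induction that $F_i(s)\ge\theta+\frac12$ whenever $s\ge(i-1)/\sqrt N$ and $i\le N+1$. The case $i=N+1$ was just proved. A firm $i\le N$ can move to $\max\{s,\ i/\sqrt N\}$ at cost at most $\frac12$, which yields utility at least $\theta$. A choice with outcome $\theta$ matches this only if it is the zero increment, and then it loses the tie. So the outcome exceeds $\theta$, and is therefore at least $\theta+\frac12$.

Taking $i=1$ gives $\beta\ge\sqrt N+1+\varepsilon>\max\{\theta,\beta^A\}$, so Lemma E.2 applies. The firms after $k$ invest $a_j$ and gain because $\beta>\beta^A$. The firms up to $k\le N$ get at least $\theta$. This exceeds their unregulated utility $\beta^A-1/(2N)$, because $\sqrt N+1/(2N)>3/2$. So the floor is mutualistic, and
$$\frac\beta{\beta^A}\ge\frac{\sqrt N+1+\varepsilon}{2+\varepsilon}=\frac{1+\sqrt N}2-\frac{\varepsilon(\sqrt N-1)}{2(2+\varepsilon)}\ge\frac{1+\sqrt N}2-\frac1{32}.$$
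For $n=4$, we have $\theta=\sqrt2+\frac12+\varepsilon<\beta^A$, as claimed in Section 5.4. ∎
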